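\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{Near-Optimal Multi-Valued Heterogeneous Differential Privacy in Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In heterogeneous differential privacy (DP), datasets are the vertices of a graph and each edge has its own privacy parameter. Torkamani et al.\ showed that a binary mechanism given on the boundary of a query can be extended optimally by a shortest-path method. We treat pure DP with $k$ outputs, an arbitrary nonnegative loss, and a mechanism prescribed on an arbitrary, possibly empty, set of datasets. On a graph with $m$ edges, our algorithm uses $km^{1+o(1)}\eta^{-2}$ arithmetic operations in expectation, up to logarithmic factors. Given a loss target, it either reports correctly that no private extension meets it, or returns an extension that exceeds the target and the privacy parameters by a factor of at most $1+\eta$. For losses in $[0,1]$ and no prescribed values, it finds an exactly private mechanism whose risk is within $\eta$ of optimal. In contrast, with three outputs, deciding exactly whether an extension exists is as hard as general linear programming. Our main tool reduces the problem for a single output to polylogarithmically many minimum-cost flows.
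\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS} limits how much the output distribution of a mechanism may change between neighboring datasets. Many mechanisms respect a given limit, and a designer wants the most useful one. With finitely many datasets and outputs, that mechanism is the solution of a linear program \cite{GRS,BCP}. Two things make this program difficult to use.

The first is its size. It has an inequality for every output and every ordered pair of neighbors, and the running time bounds of general solvers are far from linear \cite{CLS}. Existing remedies make the program smaller. They replace the neighborhood graph by a spanner \cite{BCP}, tie many of the variables to an exponential mechanism \cite{Imola}, or design a mechanism on a few seed datasets and extend it \cite{LiuQiu}.

The second is heterogeneity. The privacy parameter may depend on the individual \cite{personalized} or on the pair of datasets \cite{dmetric}, and its values may span many scales. Where it is tiny, a numerical error that is harmless for utility can violate privacy.

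The graph framework of \cite{colorings} avoids the linear program. Torkamani, Ebrahimi, Sadeghi, D'Oliveira and M\'edard \cite{source} gave each edge of the dataset graph its own privacy parameter. For a binary query, with the mechanism given on the boundary datasets, they found the optimal extension by a variant of Dijkstra's algorithm; see also \cite{journal}. For more outputs, optimal extensions are known under a homogeneous boundary condition \cite{rainbow,rainbow2}. A general extension theorem \cite{BCSZ} doubles the privacy parameter and does not optimize utility on the new datasets.

This paper asks whether graph algorithms can solve the general problem, with any number of outputs, any loss, and boundary values that are arbitrary or absent.\footnote{As in \cite{source}, we consider pure DP and measure time in the size of the explicitly given graph.} The answer has two parts. First, for any fixed accuracy, the problem can be solved in time almost linear in the number of privacy inequalities, with only polylogarithmic dependence on the smallest privacy parameter. We know of no earlier algorithm that comes close to the optimum of this general problem in such time. Second, the exact problem with three outputs already contains all of linear programming.

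The single-output problem at the core of our algorithm is dual to a flow problem in which arcs lose part of their flow. The best earlier bound we know for solving such problems to high accuracy on $n$ vertices and $m$ arcs is $\tilde O(m+n^{1.5})$ \cite{JKLS}. That is too slow on sparse graphs, so we give a reduction to polylogarithmically many ordinary minimum-cost flows.

Several ingredients are borrowed. Relabeling a lossy network and comparing it with a minimum-cost flow goes back to \cite{Truemper,GPT}, and our exchange of minima and maxima is a standard lattice argument \cite{Topkis}. To combine the outputs we use exponential prices from online routing \cite{AAFPW} and multiplicative weights \cite{AHK}, with one favored expert as in \cite{SNL}. The hardness result is in the spirit of those for two-commodity flow \cite{Itai,DKZ}.

Sections~\ref{sec:graphs} and~\ref{sec:design} set up the problem. Section~\ref{sec:main} states the results and explains the ideas behind them. The algorithms and proofs are in Section~\ref{sec:technical}.

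\section{Heterogeneous Privacy on a Dataset Graph}\label{sec:graphs}

The datasets are the vertices of a connected undirected graph $\mathcal G(V,E)$ with $n\ge2$ vertices and $m$ edges. Each edge has a privacy parameter $\eps(u,v)=\eps(v,u)\in(0,\infty)$, the smallest of which is $\eps_{\min}$. An edge gives two opposite \emph{arcs}, and for an arc $a=(u,v)$ we put $\lambda_a=e^{\eps(u,v)}$. We write $d(u,v)$ for the shortest-path distance with edge lengths $\eps(\cdot)$.

A mechanism with outputs $Q=\{1,\dots,k\}$ is a family $p=(p_o)_{o\in Q}$ of nonnegative functions on $V$ with $\sum_op_o=1$. Here $p_o(v)$ is the probability of output $o$ on dataset $v$.

\begin{definition}[Heterogeneous DP \cite{source}]
Let $\K$ be the set of functions $f:V\to[0,\infty)$ with
\[
f(u)\le\lambda_af(v)\quad\text{for every arc }a=(u,v).
\]
A mechanism is \emph{$\eps(\cdot)$-DP} if $p_o\in\K$ for every output $o$.
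\end{definition}

We write $\wedge$ and $\vee$ for pointwise minimum and maximum. The next lemma is the one-output form of the strongest induced DP condition of \cite{source}.

\begin{lemma}\label{lem:lattice}
The set $\K$ is a convex cone closed under $\wedge$ and $\vee$. For a positive function $h$, the largest member of $\K$ below $h$ is the positive function
\[
h^\downarrow(v)=\min_{u\in V}h(u)e^{d(u,v)}.
\]
\end{lemma}
\begin{IEEEproof}
Each defining inequality is preserved by nonnegative combinations, minima and maxima. The triangle inequality gives $h^\downarrow\in\K$, and $u=v$ gives $h^\downarrow\le h$. If $f\in\K$ and $f\le h$, then $f(v)\le e^{d(u,v)}h(u)$ for every $u$.
\end{IEEEproof}

One run of Dijkstra's algorithm computes $h^\downarrow$.

\section{Multi-Valued Mechanism Design}\label{sec:design}

In general no mechanism is best on all datasets at once, so we measure utility by a loss. We also allow accuracy requirements on individual datasets.

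\begin{definition}[Design problem]\label{def:problem}
An instance consists of $\mathcal G$, $\eps(\cdot)$, $Q$ and the following data.
\begin{itemize}
\item A \emph{partial mechanism} $\hat p$, which prescribes a distribution on $Q$ for each dataset in a possibly empty set $S\subseteq V$.
\item A \emph{loss} $c:V\times Q\to[0,\infty)$ and a \emph{target} $\tau>0$. We write $c(p)=\sum_{v,o}c(v,o)p_o(v)$.
\item A possibly empty list of \emph{requirements} of the form $\sum_or_i(o)p_o(v_i)\le1$, where $v_i\in V$ and $r_i\ge0$ is nonzero. They have $N$ nonzero coefficients in total.
\end{itemize}
A \emph{solution} is an $\eps(\cdot)$-DP mechanism $p$ that equals $\hat p$ on $S$, has $c(p)\le\tau$, and meets all requirements.
\end{definition}

We assume $\hat p_o(s)>0$ throughout. Nothing is lost, because a member of $\K$ that vanishes at one vertex vanishes everywhere. An output with a prescribed zero can therefore be deleted, unless it shows at once that there is no solution.

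In \cite{source}, $k=2$ and $S$ contains the boundary of a query $T$, that is, all datasets having a neighbor with a different query value. The optimal extension found there minimizes the loss $c(v,o)=\mathbf 1[o\ne T(v)]$.

By \emph{time} we mean the number of arithmetic operations and comparisons on real numbers, with both $\eps(u,v)$ and $e^{\eps(u,v)}$ supplied. Our algorithms are randomized, but their stated guarantees hold on every run.

\section{Main Results}\label{sec:main}

For an accuracy $\eta$, put $R=(km+N)/(\eta\min\{1,\eps_{\min}\})$.

\begin{theorem}\label{thm:main}
There is an algorithm that takes an instance of the design problem and $\eta\in(0,1/2]$, and runs in expected time
\[
\bigl(km^{1+o(1)}+N\bigr)\,\eta^{-2}\polylog R.
\]
It either reports correctly that there is no solution, or returns both of the following.
\begin{enumerate}
\item[(a)] An $\eps(\cdot)$-DP mechanism $p$ with outputs $Q\cup\{\bot\}$ and $p_\bot\le\eta$ on every dataset. The functions $(p_o)_{o\in Q}$ meet the target and the requirements, and $(1-\eta)\hat p_o\le p_o\le\hat p_o$ on $S$.
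\item[(b)] A $(1+\eta)\eps(\cdot)$-DP mechanism with outputs $Q$ that equals $\hat p$ on $S$ and meets the target and the requirements up to a factor $1+\eta$.
\end{enumerate}
\end{theorem}

Part (a) keeps the privacy parameters exact and part (b) keeps the prescribed values exact. For bounded losses, part (a) gives the following.

\begin{corollary}\label{cor:risk}
Let $\ell:V\times Q\to[0,1]$, and define the risk at $v$ as $\sum_o\ell(v,o)p_o(v)$. In expected time $km^{1+o(1)}\eta^{-2}\polylog R$, with $N=0$ in $R$, one can find an $\eps(\cdot)$-DP mechanism whose average risk under a given prior is within $\eta$ of the minimum over all $\eps(\cdot)$-DP mechanisms. The same holds for the worst-case risk.
\end{corollary}

As an example of part (b), consider location privacy \cite{BCP}. There are $n$ points in the plane, $k=n$, and every pair has a privacy parameter proportional to its distance. A spanner with $O(n/\eta)$ edges \cite{NS} can replace the complete graph at the cost of another factor $1+\eta$ in privacy. For fixed $\eta$, polynomially bounded $1/\eps_{\min}$ and $N=O(n^2)$, the time is $n^{2+o(1)}$. The mechanism itself has $n^2$ entries.

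Our second result shows what it would take to remove $\eta$.

\begin{theorem}\label{thm:hard}
Consider a system $Ax\le b$, $\|x\|_\infty\le1$, with all entries of $A$ and $b$ in $[-1,1]$. Let $N_A$ be the total number of rows, columns and nonzero entries of $A$. In time $O(N_A)$ one can build a graph with $O(N_A)$ edges, values $e^{\eps(u,v)}\in[12/11,2]$, and a partial mechanism $\hat p$ with three outputs, such that:
\begin{enumerate}
\item[(a)] $\hat p$ has an $\eps(\cdot)$-DP extension if and only if the system is feasible.
\item[(b)] From any $\eps(\cdot)$-DP mechanism with three outputs whose probabilities on $S$ are within $\eta$ of $\hat p$, one can read off an $x$ that violates each inequality by at most $O(N_A^2\eta)$.
\end{enumerate}
\end{theorem}

For rational systems the bounds on $x$, $A$ and $b$ are no restriction, by Cramer's rule and rescaling. So a strongly polynomial extendibility test for three outputs, like the test of \cite{source} for two, would give a strongly polynomial algorithm for linear programming, the problem posed in \cite{Smale}. For $k=2$ the whole design problem has two variables per inequality and is strongly polynomial by \cite{DKNOV}.

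Similarly, suppose that $\eta^{-2}$ in Theorem~\ref{thm:main} could be replaced by $\polylog(1/\eta)$ for $k=3$. Merging $\bot$ with output $1$ and applying Theorem~\ref{thm:hard}(b) would solve every feasible system of the above form to accuracy $\zeta$ in time $N_A^{1+o(1)}\polylog(1/\zeta)$. We know of no such algorithm even for linear equations.

We next describe the ideas behind Theorem~\ref{thm:main}.

\subsection{One Output at a Time}

If the constraints that couple the outputs are replaced by prices, each output faces a linear objective over $\K$. When all its coefficients are negative, Lemma~\ref{lem:lattice} gives the optimum. The next theorem handles coefficients of both signs.

\begin{theorem}\label{thm:single}
Let $w,h\in\mathbb R^V$ with $h>0$, let $\xi\in(0,1/2)$, and put $\Omega=\sum_v|w(v)|h(v)$. In expected time $m^{1+o(1)}\polylog(1/\xi)$ one can find $f\in\K$ with $f\le h$ and
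\[
w\cdot f\le\min\{w\cdot f':f'\in\K,\ f'\le h\}+\xi\Omega.
\]
The algorithm solves $O(\log^2(1/\xi))$ minimum-cost flow problems.
\end{theorem}

We start at $h^\downarrow$ and descend through the thin boxes $[\frac89f,f]$. Since $\K$ is closed under $\wedge$ and $\vee$, a nearly optimal function always remains below the current one. Inside a thin box, ratio constraints are so close to difference constraints that one minimum-cost flow halves the duality gap.

\subsection{Making the Probabilities Add Up}

Suppose $f_1,\dots,f_k\in\K$ and their sum $Z$ is close to $1$ everywhere. This is not enough: on an edge with a tiny privacy parameter, dividing by $Z$ can still double the privacy loss. We therefore measure normalization on arcs. For $a=(u,v)$ put
\[
\alpha_a(f)=\frac{\lambda_af(v)-f(u)}{\lambda_a-1}.
\]
These are the coordinates that express a private pair of distributions as a post-processing of randomized response \cite{KOV}. If $\bar a=(v,u)$, then
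\begin{align}
f(v)&=\frac{\lambda_a\alpha_a(f)+\alpha_{\bar a}(f)}{\lambda_a+1},\label{eq:value}\\
f(v)-f(u)&=\frac{\lambda_a-1}{\lambda_a+1}\bigl(\alpha_a(f)-\alpha_{\bar a}(f)\bigr).\label{eq:slope}
\end{align}
By \eqref{eq:value}, a real function $f$ lies in $\K$ exactly when all $\alpha_a(f)\ge0$, and in that case $\alpha_a(f)\le2f(v)$. Also $\alpha_a(1)=1$. So if every $\alpha_a(Z)$ lies in $[1-\eta,1]$, the missing mass $1-Z$ belongs to $\K$ and is at most $\eta$. It can be given to an extra output at no cost in privacy.

\subsection{Assembling the Mechanism}

The proof of Theorem~\ref{thm:main} has three further steps.
\begin{itemize}
\item \textbf{Sweeping the outputs:} If the outputs were optimized independently, $Z$ could be as large as $k$, and the number of rounds would grow with $k$. We treat them in order and raise the price of each dataset as it fills. This keeps $Z$ logarithmic.
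\item \textbf{Averaging the sweeps:} Multiplicative weights combine $\eta^{-2}\polylog R$ sweeps so that every constraint nearly holds. This gives part (a).
\item \textbf{Restoring the prescribed values:} We also make $f_o/\hat p_o$ vary slowly over $S$. It can then be extended to $V$ and divided out. This gives part (b).
\end{itemize}

\section{Technical Statements and Proofs}\label{sec:technical}

\subsection{A Single Output}

We rely on the following published results.

\begin{fact}[\cite{Chen,BNW}]\label{fact:flow}
Consider a feasible minimum-cost flow problem with $m$ arcs and integer costs, capacities and demands of absolute value at most $U$. An optimal flow can be found in expected time $m^{1+o(1)}\polylog U$. The same bound holds for single-source shortest paths with such integer lengths and no negative cycle.
\end{fact}

The flow algorithm of \cite{Chen} succeeds with high probability. Its answer can be checked by searching the residual graph for a negative cycle \cite{BNW}, which gives the form stated here.

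We first restate Fact~\ref{fact:flow} for difference constraints with real data. Fix numbers $s_a\in[0,1]$ on the arcs and closed intervals $I_v\subseteq[-1,1]$ containing $0$. Let $I=\prod_vI_v$. Call $x\in I$ \emph{admissible} if $x_u-x_v\le s_a$ for every arc $a=(u,v)$. For a flow $g\ge0$ on the arcs, let $\partial g(v)$ be its outflow minus its inflow at $v$. For $\beta,b\in\mathbb R^V$ define
\begin{align*}
B(x,\beta)&=\max_{y\in I}\beta\cdot(x-y),\\
\Gamma_b(x,g)&=\sum_{a=(u,v)}g_a(s_a-x_u+x_v)+B(x,b+\partial g).
\end{align*}
Both terms of $\Gamma_b$ are nonnegative for admissible $x$. Since $\sum_ag_a(x_u-x_v)=\partial g\cdot x$, we have
\begin{equation}\label{eq:affine}
\Gamma_b(x,g)=b\cdot x+\Gamma_b(0,g).
\end{equation}

\begin{lemma}\label{lem:diff}
For $\zeta\in(0,1/2)$, an admissible $x$ and a flow $g\ge0$ with $\Gamma_b(x,g)\le\zeta\|b\|_1$ can be found in expected time $m^{1+o(1)}\polylog(1/\zeta)$.
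\end{lemma}

\begin{IEEEproof}
The case $b=0$ is trivial, so scale to $\|b\|_1=1$. Add a vertex $*$, with arcs $(v,*)$ of length $\max I_v$ and $(*,v)$ of length $-\min I_v$. The original arcs have lengths $s_a$. Let $U=\lceil10m/\zeta\rceil$. Round all lengths and all entries of $b$ toward zero to multiples of $1/U$, and call the rounded vector $b'$.

Find a minimum-cost flow $g$, with the rounded lengths as costs, whose net outflow at each $v\in V$ is $-b'_v$. Costs are nonnegative, so some optimal flow is acyclic and carries at most $1$ on each arc. We may thus impose capacity $1$, apply Fact~\ref{fact:flow}, and obtain a flow that is optimal without capacities.

Let $x_v$ be the distance from $v$ to $*$ in the uncapacitated residual graph, so $x_*=0$. On every arc $(u,v)$, the difference $x_u-x_v$ is at most the rounded length, with equality if the arc carries flow. Hence $x$ is admissible, and each arc that carries flow has slack at most $1/U$ for its true length.

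Computing $\partial g$ on the original arcs, we have $b'_v+\partial g(v)=g_{(*,v)}-g_{(v,*)}$. So the contribution of $v$ to $B(x,b'+\partial g)$ is at most
\[
g_{(*,v)}(x_v-\min I_v)+g_{(v,*)}(\max I_v-x_v)\le2/U.
\]
Replacing $b'$ by $b$ adds at most $2n/U$ in total. Therefore $\Gamma_b(x,g)\le(2m+4n)/U\le\zeta$.
\end{IEEEproof}

We can now optimize over a thin box.

\begin{lemma}\label{lem:box}
Let $q\in\K$ be positive with $\sum_v|w(v)|q(v)\le\Omega$, and let $\mathcal B=\{f:\frac89q\le f\le q\}$. For $\zeta\in(0,1/8]$, $\lceil\log_2(1/\zeta)\rceil$ calls to Lemma~\ref{lem:diff} suffice to minimize $w\cdot f$ over $\K\cap\mathcal B$ up to an additive error $9\zeta\Omega$.
\end{lemma}

\begin{IEEEproof}
For $a=(u,v)$ let $\sigma_a(f)=f(v)-f(u)/\lambda_a$, which is nonnegative on $\K$. We maintain $f\in\K\cap\mathcal B$ and multipliers $\phi_a\ge0$. Define their \emph{gap} as
\[
w\cdot f-\min_{f'\in\mathcal B}\Bigl(w\cdot f'-\sum_a\phi_a\sigma_a(f')\Bigr).
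\]
The gap bounds the error of $f$ from above. We start with $f=q$ and $\phi=0$, whose gap is at most $\Omega$.

Suppose the current gap is $\Gamma\le\Omega$. Write the points of $\mathcal B$ as $f(v)(1+x_v)$. Then $x_v$ ranges over an interval $I_v\ni0$ of length $q(v)/(9f(v))\le1/8$. For $a=(u,v)$ put
\[
s_a=\frac{\sigma_a(f)}{f(v)}\in[0,1],\qquad g_a=\phi_af(v).
\]
With this notation,
\begin{align}
\frac{\sigma_a(f(1+x))}{f(v)}&=(1+x_v)-(1-s_a)(1+x_u)\notag\\
&=s_a-x_u+x_v+s_ax_u.\label{eq:slack}
\end{align}
Let $w'_v=w(v)f(v)$. For a flow $g'$, let $\Lambda(g')_u$ be the sum of $g'_as_a$ over the arcs leaving $u$. By \eqref{eq:slack}, the gap of the point $f(1+x)$ with multipliers $g'_a/f(v)$ equals
\begin{multline}\label{eq:gap}
\sum_ag'_a(s_a-x_u+x_v+s_ax_u)\\
+B\bigl(x,\,w'-\Lambda(g')+\partial g'\bigr).
\end{multline}

Set $b=w'-\Lambda(g)$. Taking $x=0$ and $g'=g$ in \eqref{eq:gap} shows that $\Gamma=\Gamma_b(0,g)$. In particular $\|\Lambda(g)\|_1=\sum_ag_as_a\le\Gamma$, so $\|b\|_1\le2\Omega$. Lemma~\ref{lem:diff} gives an admissible $x$ and a flow $g'$ with
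\[
\Gamma_b(x,g')\le\theta:=2\zeta\Omega.
\]
Since $\Gamma_b(x,g)\ge0$, \eqref{eq:affine} yields $-b\cdot x\le\Gamma$. Put $x'=\frac78x$. Two more uses of \eqref{eq:affine} give
\begin{align*}
\|\Lambda(g')\|_1\le\Gamma_b(0,g')&\le\Gamma+\theta,\\
\Gamma_b(x',g')&\le\Gamma/8+\theta.
\end{align*}

The new point is $f(1+x')\in\mathcal B$, and the new multipliers are $g'_a/f(v)$. We have $s_a-x'_u+x'_v\ge s_a/8$ and $x'_u\ge-1/8$. So \eqref{eq:slack} is nonnegative at $x'$, and the new point lies in $\K$.

Because the intervals have length at most $1/8$, we have $|B(x',\beta)-B(x',\beta')|\le\|\beta-\beta'\|_1/8$. By \eqref{eq:gap}, the new gap is at most
\begin{align*}
&\Gamma_b(x',g')+\tfrac18\|\Lambda(g')\|_1+\tfrac18\|\Lambda(g)-\Lambda(g')\|_1\\
&\quad\le\frac\Gamma8+\theta+\frac{\Gamma+\theta}8+\frac{2\Gamma+\theta}8
\le\frac\Gamma2+4\zeta\Omega.
\end{align*}
This is again at most $\Omega$. After $j$ steps the gap is at most $(2^{-j}+8\zeta)\Omega$.
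\end{IEEEproof}

\begin{algorithm}[t]
\caption{Optimizing a single output}\label{alg:single}
\textbf{Input:} weights $w$, upper bound $h$, accuracy $\xi$.

$t^*\gets\lceil9\ln(2/\xi)\rceil$, \ $\zeta\gets\xi/(18t^*)$, \ $f_0\gets h^\downarrow$

\For{$t=0,\dots,t^*-1$}{$f_{t+1}\gets$ output of Lemma~\ref{lem:box} with $q=f_t$}
\Return $f_{t^*}$
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:single}]
Run Algorithm~\ref{alg:single}, and let $\nu=9\zeta\Omega$. Let $z_0$ be an optimal function, with value $\mathrm{OPT}$, and define $z_{t+1}=z_t\wedge f_{t+1}$. By Lemma~\ref{lem:lattice}, $z_t\in\K$ and $z_t\le f_t$ for all $t$.

The function $z_t\vee f_{t+1}$ lies in $\K$ and in the box $[\frac89f_t,f_t]$. Its value is thus at least $w\cdot f_{t+1}-\nu$. Hence
\[
w\cdot z_{t+1}=w\cdot z_t+w\cdot f_{t+1}-w\cdot(z_t\vee f_{t+1})\le w\cdot z_t+\nu,
\]
and so $w\cdot z_t\le\mathrm{OPT}+t\nu$.

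The function $\frac89f_t+\frac19z_t$ also lies in $\K$ and in that box. Therefore
\[
w\cdot f_{t+1}-\mathrm{OPT}\le\tfrac89(w\cdot f_t-\mathrm{OPT})+\tfrac19t\nu+\nu.
\]
Since $0\le z_0\le f_0\le h$, we have $w\cdot f_0-\mathrm{OPT}\le\Omega$. Induction gives $w\cdot f_t-\mathrm{OPT}\le(8/9)^t\Omega+t\nu$. At $t=t^*$ each term is at most $\xi\Omega/2$. Lemma~\ref{lem:diff} is called $t^*\lceil\log_2(1/\zeta)\rceil=O(\log^2(1/\xi))$ times.
\end{IEEEproof}

\subsection{The General Case}

Divide $c$ by $\tau$, so that the target is $1$. Put
\[
D=4\log_2n+1,\qquad\gamma=\eta/(120D).
\]
We cannot afford to compare all pairs in $S$, so we select a few. The sampling argument follows Bourgain \cite{Bourgain}.

\begin{lemma}\label{lem:links}
In time $m\polylog n$ one can sample $O(|S|\log^2n)$ pairs of distinct vertices of $S$, called \emph{links}, along with their distances. With probability at least $1/2$, every $\psi:S\to\mathbb R$ that satisfies $|\psi(s)-\psi(s')|\le d(s,s')$ on the links satisfies $|\psi(s)-\psi(s')|\le D\,d(s,s')$ on all pairs in $S$.
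\end{lemma}

\begin{IEEEproof}
For each $j=1,\dots,\lceil\log_2n\rceil+1$, repeat the following $O(\log n)$ times. Keep each vertex of $S$ independently with probability $2^{-j}$. If any vertex is kept, link every other vertex of $S$ to a nearest kept one, using one run of Dijkstra's algorithm.

Fix $s\ne s'$ at distance $\Delta$, and let $S_i=\{u\in S:d(s,u)\le2i\Delta\}$. Some $0\le i\le\log_2n$ has $|S_{i+1}|\le2|S_i|$. Choose $j$ with $\frac14<2^{-j}|S_{i+1}|\le\frac12$. With probability at least
\[
|S_i|2^{-j}(1-2^{-j})^{|S_{i+1}|}\ge1/16,
\]
exactly one vertex $u$ of $S_{i+1}$ is kept and $u\in S_i$. Then $d(s,u)\le2i\Delta$ and $d(s',u)\le(2i+1)\Delta$. Every other kept vertex is farther than $(2i+1)\Delta$ from both $s$ and $s'$. So each of $s,s'$ equals $u$ or is linked to it, and $|\psi(s)-\psi(s')|\le(4i+1)\Delta$. The repetitions and a union bound over the pairs finish the proof.
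\end{IEEEproof}

For $F=(f_1,\dots,f_k)\in\K^k$, write $Z=\sum_of_o$ and $\rho_o(s)=f_o(s)/\hat p_o(s)$ for $s\in S$.

\begin{definition}[Loads and tests]
The \emph{loads} $L_1,\dots,L_J$ of $F$ are the left sides of the requirements, the values $Z(v)$ for $v\in V$, and the values $\rho_o(s)$ for $s\in S$, $o\in Q$. We write each as $L_i(F)=\sum_or_i(o)f_o(v_i)$ with $r_i\ge0$. The \emph{tests} $X_1,\dots,X_M$ are the affine functions
\begin{gather*}
L_i(F)-1,\qquad1-\rho_o(s),\\
\pm\bigl(\alpha_a(Z)-1\bigr),\qquad\pm\frac{\rho_o(s)-\rho_o(s')}{d(s,s')},
\end{gather*}
taken over all loads $i$, outputs $o$, datasets $s\in S$, arcs $a$ and links $(s,s')$.
\end{definition}

At a solution, all loads are at most $1$ and all tests are at most $0$. There are $M=O(km\log^2n+N)$ tests.

\begin{lemma}[One sweep]\label{lem:sweep}
There is a number $W=O(\log(J/\gamma))$, $W\ge1$, with the following property. Given $y\in\mathbb R_{\ge0}^M$ with $\sum_jy_j\le1$, one can either report correctly that there is no solution, or find $F\in\K^k$ with $|X_j(F)|\le W$ for all $j$ and
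\begin{equation}\label{eq:sweep}
\mathcal L(F):=\gamma c(F)+\sum_jy_jX_j(F)\le\gamma+\gamma^2.
\end{equation}
The expected time is $(km^{1+o(1)}+N)\polylog R$.
\end{lemma}

\begin{IEEEproof}
Write $\mathcal L(F)$ as a constant plus $\sum_ow_o\cdot f_o$. Let $h_o(v)$ be the largest number with $c(v,o)h_o(v)\le1$ and $r_i(o)h_o(v)\le1$ for all loads with $v_i=v$. Then $0<h_o\le1$, because $Z(v)$ is a load.

Give each load the price $\pi_i=\gamma^2/(4J)$. For $o=1,\dots,k$ in turn, use Theorem~\ref{thm:single} to find $f_o$ minimizing
\begin{equation}\label{eq:priced}
w_o\cdot f+\sum_i\pi_ir_i(o)f(v_i)
\end{equation}
over $f\in\K$, $f\le h_o$, up to an error $\gamma^2/(2k)$. Then multiply each $\pi_i$ by $1+r_i(o)f_o(v_i)/2$. Let $\Pi_0=\gamma^2/4$ and $\Pi$ be the initial and final sums of the prices.

Suppose a solution $p^*$ exists. Then $p^*_o\le h_o$, so we may compare $f_o$ with $p^*_o$ in \eqref{eq:priced}. By the update rule, the price terms of $f_1,\dots,f_k$ add up to exactly $2(\Pi-\Pi_0)$. Those of $p^*_1,\dots,p^*_k$ add up to at most $\Pi$, because prices only rise and $L_i(p^*)\le1$. Summing over $o$ gives
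\[
\mathcal L(F)+2(\Pi-\Pi_0)\le\mathcal L(p^*)+\Pi+\gamma^2/2.
\]
As $\mathcal L(p^*)\le\gamma$, we obtain
\begin{equation}\label{eq:price}
\mathcal L(F)+\Pi\le\gamma+\gamma^2,
\end{equation}
which implies \eqref{eq:sweep}.

Let $H$ be the largest load of $F$. We claim that $|X_j(F)|\le1+2H$ for every test. This is clear for the first two kinds. For the third, $0\le\alpha_a(Z)\le2Z(v)\le2H$. For the fourth, $f_o$ and $p^*_o$ both lie in $\K$. So $\rho_o(s')\ge e^{-2d(s,s')}\rho_o(s)$, and likewise with $s$ and $s'$ exchanged. This gives $|\rho_o(s)-\rho_o(s')|\le2H\,d(s,s')$.

The claim yields $\mathcal L(F)\ge-1-2H$. Since $1+t/2\ge(3/2)^t$ for $t\in[0,1]$, \eqref{eq:price} gives
\[
\frac{\gamma^2}{4J}\Bigl(\frac32\Bigr)^H\le\Pi\le2+2H.
\]
Hence $H\le H_0:=C\ln(J/\gamma)$ for an absolute constant $C$. Take $W=1+2H_0$.

The algorithm reports that there is no solution if a load exceeds $H_0$ during the sweep, or if $F$ fails a conclusion of the lemma. Loads only grow during the sweep, so by the above such a report is correct.

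It remains to bound $\Omega$ in the calls to Theorem~\ref{thm:single}. In any one test, the absolute values of the coefficients of $f_o$, weighted by $h_o$, sum to at most $1+2/\eps_{\min}$. The loss contributes at most $n$. The prices contribute at most $e^{H_0/2}$ as long as no load exceeds $H_0$. So $\Omega\le R^{O(1)}$, and accuracy $\xi=R^{-O(1)}$ suffices. Forming all $k$ objectives and checking the result takes time $O(M+N+kn)$.
\end{IEEEproof}

\begin{algorithm}[t]
\caption{Designing the mechanism}\label{alg:main}
\textbf{Input:} an instance with target $1$, accuracy $\eta$.

Sample the links and form the tests $X_1,\dots,X_M$

$\kappa\gets\gamma/W^2$, \ $t^*\gets\lceil(1+\ln(M/\gamma))/(\kappa\gamma)\rceil$

$z_j\gets\gamma/M$ for all $j$

\For{$t=1,\dots,t^*$}{
$y\gets z/(1+\sum_jz_j)$

$F_t\gets$ output of Lemma~\ref{lem:sweep}; stop if it reports that there is no solution

$z_j\gets z_j(1+\kappa X_j(F_t))$ for all $j$
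}
$\bar F\gets\frac1{t^*}\sum_tF_t$, \ $p\gets\bar F/(1+4\gamma)$

\Return $p$ with $p_\bot=1-\sum_op_o$, and $\tilde p$ from \eqref{eq:final}
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main}. If it stops early, its report is correct by Lemma~\ref{lem:sweep}. Assume it does not.

\emph{Averaging.} Let $\Psi=1+\sum_jz_j$, which starts at $1+\gamma$. Round $t$ multiplies $\Psi$ by $1+\kappa\sum_jy_jX_j(F_t)$. By \eqref{eq:sweep}, its final value satisfies
\begin{equation}\label{eq:psi}
\ln\Psi\le\gamma+\kappa t^*\bigl(\gamma+\gamma^2-\gamma c(\bar F)\bigr).
\end{equation}
The $z_j$ stay positive because $\kappa W\le1/2$. So $\Psi\ge1$, and \eqref{eq:psi} gives
\[
c(\bar F)\le1+\gamma+1/(\kappa t^*)\le1+2\gamma.
\]
Next, $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\kappa W^2=\gamma$. So for every $j$,
\[
\ln\Psi\ge\ln z_j\ge\ln(\gamma/M)+\kappa t^*\bigl(X_j(\bar F)-\gamma\bigr).
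\]
Together with \eqref{eq:psi} and the choice of $t^*$, this gives $X_j(\bar F)\le3\gamma+\gamma^2\le4\gamma$.

\emph{Part (a).} From now on $Z$ and $\rho_o$ refer to $p=\bar F/(1+4\gamma)$. The loss and all loads of $p$ are at most $1$. Moreover
\begin{equation}\label{eq:near}
\rho_o(s)\in[1-8\gamma,1],\qquad\alpha_a(Z)\in[1-8\gamma,1].
\end{equation}
Thus $\alpha_a(p_\bot)=1-\alpha_a(Z)\in[0,8\gamma]$. By \eqref{eq:value}, $p_\bot\in\K$ and $p_\bot\le8\gamma\le\eta$. This proves (a).

\emph{Part (b).} On each link, $|\rho_o(s)-\rho_o(s')|\le4\gamma\,d(s,s')$. Put $\mu=4\gamma D$ and use Dijkstra's algorithm to compute the truncated McShane extension \cite{McShane}
\[
\tilde\rho_o(v)=\min\Bigl\{1,\ \min_{s\in S}\bigl(\rho_o(s)+\mu\,d(s,v)\bigr)\Bigr\}.
\]
If $S$ is empty, this equals $1$. If the links have the property in Lemma~\ref{lem:links}, then $\tilde\rho_o=\rho_o$ on $S$ for every $o$. We check these equalities and restart with fresh links if one fails. Now define
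\begin{equation}\label{eq:final}
\chi_o=1/\tilde\rho_o,\quad Y=\sum_{o\in Q}\chi_op_o,\quad\tilde p_o=\chi_op_o/Y.
\end{equation}
Then $\tilde p$ is a mechanism. On $S$ we have $\chi_op_o=\hat p_o$ and $Y=1$, so $\tilde p$ extends $\hat p$. Everywhere, $1\le\chi_o\le1+16\gamma$ and $Y\ge Z\ge1-8\gamma$. Hence $\tilde p_o\le(1+16\gamma)^2p_o\le(1+\eta)p_o$, which bounds the loss and the requirements.

For privacy, fix an edge with parameter $\eps$, and let $\nabla$ denote the difference of a function across it. By \eqref{eq:slope} and \eqref{eq:near}, $|\nabla Z|\le8\gamma\tanh(\eps/2)\le4\gamma\eps$. Since $p_o\in\K$, we have $\sum_o|\nabla p_o|\le2\eps$. Since $|\nabla\tilde\rho_o|\le\mu\eps$ and $\tilde\rho_o\ge1/2$, we have $|\nabla\chi_o|\le4\mu\eps$. Writing $Y=Z+\sum_o(\chi_o-1)p_o$ gives
\[
|\nabla Y|\le(4\gamma+32\gamma+4\mu)\eps.
\]
As $\chi_o\ge1$ and $Y\ge1/2$,
\[
|\nabla\ln(\chi_o/Y)|\le(12\mu+72\gamma)\eps\le120\gamma D\eps=\eta\eps.
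\]
So $\tilde p$ is $(1+\eta)\eps(\cdot)$-DP.

\emph{Running time.} There are $t^*=\eta^{-2}\polylog R$ sweeps, and \eqref{eq:final} needs $k$ shortest-path computations. The expected number of runs, counting restarts, is at most $2$. The time bound now follows from Lemma~\ref{lem:sweep}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:risk}]
Take $S=\emptyset$. For the average risk, let $c(v,o)$ be $\ell(v,o)$ times the prior probability of $v$. For the worst-case risk, let $c=0$ and impose at each $v$ the requirement with coefficients $\ell(v,o)/\tau$, unless these all vanish. This adds $O(km)$ coefficients.

Apply Theorem~\ref{thm:main}(a) with accuracy $\eta/2$, and merge $\bot$ with output $1$. We either learn that the optimum exceeds $\tau$, or obtain an $\eps(\cdot)$-DP mechanism with risk at most $\tau+\eta/2$. Bisect on $\tau\in(0,1]$ until the interval has length at most $\eta/2$.
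\end{IEEEproof}

\subsection{Three Outputs and Linear Programming}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}]
We put the system in a normal form and then build a small subgraph for each variable and each inequality.

\emph{Normal form.} A \emph{literal} is a real variable or its negative. A \emph{clause} is an inequality
\[
\omega\ell_1+\ell_2+\ell_3\ge0,\qquad\omega\in[1,1.01],
\]
in three literals, which may repeat. An equation of this shape is a pair of clauses.

Append the rows $\pm x_j\le1$ to $Ax\le b$. Write each row as $\sum_jA_{ij}z_j-b_iz_0\le0$, where $z_0$ will be fixed to $r=10^{-4}/N_A$ and $z_j$ stands for $rx_j$. Each term of a row has the form $\beta\ell$ with $\beta\in[0,1]$ and $\ell$ a literal. The equation
\[
(1+\beta/100)\ell-\ell-z'=0
\]
defines a new variable $z'=\beta\ell/100$. Add up the new variables of a row one at a time, using equations with $\omega=1$. If $z''$ is their total, add the clause $-z''-z''-z''\ge0$.

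This gives $O(N_A)$ clauses. With $z_0=r$ they are satisfiable exactly when the system is feasible, and then all variables have absolute value at most $10^{-4}$.

\emph{Edges.} Each vertex $v$ will have a \emph{base} distribution $q(v)$. Write $p_o(v)=q_o(v)(1+\delta_o(v))$, so that normalization reads
\begin{equation}\label{eq:norm}
\sum_oq_o(v)\delta_o(v)=0.
\end{equation}
On each edge, set $e^{\eps(u,v)}$ to the largest of the six ratios $q_o(u)/q_o(v)$ and $q_o(v)/q_o(u)$. If the largest is $q_o(u)/q_o(v)$, its privacy inequality is
\[
\delta_o(u)\le\delta_o(v).
\]
Call this the \emph{leading condition} of the edge. On every edge below, the largest ratio is at least $1.005$ times each of the other five. The other five inequalities therefore hold whenever all $|\delta_o|\le10^{-3}$.

\emph{Freezing an output.} Suppose $q_o(v)=\beta\le15/33$. Attach two leaves to $v$, put them in $S$, and prescribe their base distributions. These are obtained from $q(v)$ by changing entry $o$ to $1/2$ and to $\beta/2$, respectively, and rescaling the other two entries proportionally.

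On the first edge the two largest ratios are $1/(2\beta)$ and $2(1-\beta)$, whose quotient is at least $1089/1080$. On the second they are $2$ and at most $3/2$. The leading conditions say $0\le\delta_o(v)$ and $\delta_o(v)\le0$. We then call $o$ \emph{frozen} at $v$.

\emph{Variables.} Each variable gets a cycle $v_1,\dots,v_6$. The table lists $33p(v_i)$ in terms of a parameter $t_i$:
\[
\begin{array}{c|ccc}
 &o=1&o=2&o=3\\\hline
v_1&9(1+t_1)&9(1-t_1)&15\\
v_2&12(1+t_2)&9&12(1-t_2)\\
v_3&15&9(1+t_3)&9(1-t_3)\\
v_4&12(1-t_4)&12(1+t_4)&9\\
v_5&9(1-t_5)&15&9(1+t_5)\\
v_6&9&12(1-t_6)&12(1+t_6)
\end{array}
\]
The base distributions are those with $t_i=0$. We freeze the constant entry of each row, so \eqref{eq:norm} forces the displayed form.

On each edge of the cycle the two largest ratios are $4/3$ and $5/4$. The leading conditions are $t_1\ge t_2\ge\dots\ge t_6\ge t_1$. They hold exactly when all $t_i$ are equal, and this common number $z$ is the value of the variable. For every output $o$, one of $v_2,v_4,v_6$ has $o$ frozen at $9/33$, while its other two outputs have base $12/33$ and deviations $z$ and $-z$. Call this vertex the \emph{$o$-port} of the variable.

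For the variable $z_0$, we put $v_1$ in $S$ and prescribe $t_1=r$.

\emph{Clauses.} Each clause gets a vertex $u_0$ with base $(\omega,1,1)/(\omega+2)$ and three vertices $u_1,u_2,u_3$. For $o\in\{1,2,3\}$, take the $o$-port of the variable in $\ell_o$. Let $o'\ne o$ be the output whose deviation there is $-\ell_o$, and let $o''$ be the remaining output. Give $u_o$ the base probabilities $9/33$, $11/33$ and $13/33$ on $o$, $o'$ and $o''$, and freeze $o''$. Join $u_o$ to the port and to $u_0$.

On the edge to the port, the two largest ratios are $12/11$ and $13/12$, with quotient $144/143$. By \eqref{eq:norm} at $u_o$, the leading condition is
\[
-\ell_o\le\delta_{o'}(u_o)=-\tfrac9{11}\delta_o(u_o).
\]
Each entry of $33q(u_0)$ lies in $[10.96,11.08]$. So on the edge to $u_0$ the largest ratio is at least $10.96/9>1.21$, and the next is at most $13/10.96<1.19$. Its leading condition is $\delta_o(u_0)\le\delta_o(u_o)$.

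Together these give $\delta_o(u_0)\le\frac{11}9\ell_o$ for all three outputs. By \eqref{eq:norm} at $u_0$, the clause follows. Conversely, if the clause holds, set $\delta_o(u_o)=\frac{11}9\ell_o$ and
\[
\delta_o(u_0)=\frac{11}9\Bigl(\ell_o-\frac{\omega\ell_1+\ell_2+\ell_3}{\omega+2}\Bigr).
\]
This satisfies \eqref{eq:norm} and the leading conditions. If all $|\ell_o|\le10^{-4}$, then all deviations are below $10^{-3}$ in absolute value.

\emph{Conclusion.} The graph has $O(N_A)$ edges, and every $e^{\eps(u,v)}$ lies in $[12/11,2]$. It is connected, since the appended rows tie every $z_j$ to $z_0$. A private extension satisfies all leading conditions, so it satisfies all clauses with $z_0=r$. Conversely, a feasible $x$ gives deviations of absolute value below $10^{-3}$ that satisfy all leading conditions, and hence a private extension. This proves (a).

For (b), the leading conditions still hold exactly, so the frozen deviations are $O(\eta)$. Define each variable as $\delta_1(v_1)$ on its cycle. Then the table and the six inequalities around the cycle hold up to $O(\eta)$, and so does every clause. Each row involves $O(N_A)$ clauses, and $z_0=r+O(\eta)$. Hence $\sum_jA_{ij}z_j-b_ir\le O(N_A\eta)$. Dividing by $r$ shows that $x_j=z_j/r$ violates each row by at most $O(N_A^2\eta)$.
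\end{IEEEproof}

The hardness persists when $S$ must be the boundary of a query. Let $T=1$ on the graph above, and attach to each $s\in S$ a leaf with $T=2$ and the same prescribed distribution as $s$.

\end{document}
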